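# SHARP GENERALIZATION BOUNDS FOR META LEARNING WITH FINITE TASK SYMMETRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ training tasks, with $m$ examples each, are images of one another under a group $\Pi$ that preserves every hypothesis space. Guan & Lu (2022) bound the generalization gap in this setting by $\mathcal O(\sqrt{(C_1+nC_2)/(mn)})$, which stays of order at least $1/\sqrt m$ however many tasks are seen. We remove this floor when $\Pi$ has order $k$, or is the permutation group of $k$ labels. For every environment and every $m\ge k$, a new estimate of the expected loss converges at the rate $\sqrt{C/(mn)}$, where $C$ is a single-task log covering number. The constant in this rate cannot be uniform over environments. The same estimate attains the minimax rate, which we show to be
$$\sqrt{\frac{C}{mn}}+\frac1{\sqrt m}\Big(\frac Cn\Big)^{1/4}+\frac1{\sqrt m}\,n^{-1/(2k)}$$
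up to factors depending only on $k$. For label permutations we determine the whole transition between the two rates. We also give the sharp rate for arbitrary groups with bounded orbits, and show that fewer than $k$ examples per task do not suffice.

## 1 INTRODUCTION

A meta learner uses $n$ training tasks to choose a hypothesis space $\mathcal H$ from a family $\mathbb H$. In the model of Baxter (2000), the quality of $\mathcal H$ is the loss $er_Q(\mathcal H)$ of its best hypothesis, averaged over a new task. A generalization bound says how accurately this loss can be read from the data, simultaneously for all $\mathcal H\in\mathbb H$.

Guan & Lu (2022) ask whether related tasks allow all $mn$ examples to be fully used, giving an error of order $1/\sqrt{mn}$ with no separate term in $1/\sqrt m$ or $1/\sqrt n$. Their main result (their Theorem 3) removes Baxter's $1/\sqrt n$ term for tasks related by transformations that preserve the hypothesis spaces. Its covering number, however, concerns $n$-tuples of hypotheses. Expanded as in their Theorem 4, the bound has order
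$$\sqrt{\frac{C_1}{mn}}+\sqrt{\frac{C_2}{m}},\tag{1}$$
where $C_1$ and $C_2$ measure the shared representation and the task-specific predictors. The second term is a real bias of the empirical loss (Proposition 1), so removing it requires a different estimate.

We answer their question for finite groups, such as flips, cyclic shifts and the label shuffling of few-shot classification. No parametric model, noise condition or realizability is assumed. Our contributions are the following.

**(1)** We construct an estimate of $er_Q(\mathcal H)$ whose error is $\mathcal O(\sqrt{C/(mn)})$ in every environment, uniformly over $\mathbb H$ (Theorem 2). The constant depends on the environment only through the separation $\gamma>0$ of Definition 3, and not at all once $m\ge1/\gamma^2$. The estimate does not know $\gamma$.

**(2)** We show that this estimate is minimax optimal (Theorem 4). In the worst case the complexity of the family enters with exponent $1/4$, for every nontrivial finite group. The slow exponent $1/(2k)$ appears only in a term that is free of the complexity. For label permutations the upper and lower bounds match jointly in $m,n,C$ and $\gamma$.

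**(3)** For an arbitrary group under which each loss function has at most $k$ images, we obtain the sharp rate $\sqrt{C/(mn)}+m^{-1/2}(C/n)^{1/(2k)}$ (Theorem 3). The binary classification networks of Guan & Lu always have bounded orbits (Claim 1). Some restriction is necessary: under relatedness and closure alone, no bound tends to zero with $n$ at fixed $m$.

## 2 RELATED WORK

**Meta Learning Theory.** The distribution-free bounds of Baxter (2000), Maurer et al. (2016) and Guan & Lu (2022) each contain a term that decreases only with $m$. Aliakbarpour et al. (2024) and Alon et al. (2024) show that boundedly many examples per task can suffice in the realizable case. Our results allow arbitrary noise and use relatedness instead.

**Task Relatedness.** Relatedness through a group of transformations is due to Ben-David & Schuller (2003). Guan & Lu (2022) let the transformations act on the labels too. A finite-dimensional Gaussian analogue is multi-reference alignment (Bandeira et al., 2020; Brunel, 2019), from which we take the moment expansion used in our lower bounds.

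**Finite Mixtures.** Our proof recovers $k$ distributions from grouped samples. Vandermeulen & Scott (2019) study the identifiability of such mixtures. The difference between pointwise and uniform rates, and the role of separation, are known for parametric mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020; Hundrieser et al., 2025; Nguyen et al., 2026). Closest to our argument are Rabani et al. (2014) and Doss et al. (2023), who reduce the dimension with second moments before using higher ones. Appendix C gives a detailed comparison.

## 3 PRELIMINARY

We write $Pf=\int f\,\mathrm dP$ and $\|\mu-\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f-\nu f|$. The letters $A$ and $c$ denote positive constants that depend only on $k$ and may change between occurrences. As in earlier work, function classes are assumed permissible and selections measurable.

### 3.1 Meta Learning

A task is a probability measure on $Z=X\times Y$. A hypothesis $h$ has the loss function $h_l(x,y)=l(h(x),y)\in[0,1]$, where the prediction $h(x)$ may be a score or a probability vector. Put $\mathcal H_l=\{h_l:h\in\mathcal H\}$ and $\mathbb H_l=\bigcup_{\mathcal H\in\mathbb H}\mathcal H_l$.

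Tasks $P_1,\dots,P_n$ are drawn independently from an environment $Q$. The sample $\mathbf z=(z_{ij})$ contains $m$ independent examples from each $P_j$. The expected and empirical losses of $\mathcal H$ are
$$er_Q(\mathcal H)=\int\inf_{h\in\mathcal H}Ph_l\,\mathrm dQ(P),\qquad \hat{er}_{\mathbf z}(\mathcal H)=\frac1n\sum_{j=1}^n\inf_{h\in\mathcal H}\frac1m\sum_{i=1}^mh_l(z_{ij}).$$

**Definition 1** *For $\epsilon\ge0$, the capacity $\mathcal C(\epsilon,\mathcal F)$ is the supremum, over finitely supported probability measures $\nu$, of the smallest size of a subset of $\mathcal F$ that is an $\epsilon$-cover of $\mathcal F$ in $L_1(\nu)$.*

A finite class has $\mathcal C(0,\mathcal F)=|\mathcal F|$. A class of pseudo-dimension $v$ has $\ln\mathcal C(\epsilon,\mathcal F)=\mathcal O(v\ln(2/\epsilon))$ (Haussler, 1992).

### 3.2 Π-Related Tasks and Their Views

**Definition 2** *Let $\Pi$ be a group of bimeasurable bijections of $Z$. An environment is $\Pi$-related if there is a measure $P$ such that each of its tasks equals $P\circ\pi^{-1}$ for some $\pi\in\Pi$. The family $\mathbb H$ is closed if $h_l\circ\pi\in\mathcal H_l$ for all $\mathcal H\in\mathbb H$, $h\in\mathcal H$ and $\pi\in\Pi$.*

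These are the two assumptions of Guan & Lu, stated for a group, and we make them throughout. They imply that $\inf_{h\in\mathcal H}P'h_l=er_Q(\mathcal H)$ for every task $P'$ of the environment. The learner knows $\Pi$, but neither $P$ nor the transformation behind any task.

Let $k\ge2$. In each of the following two cases we define $k$ maps $\tau_i$ on $Z$, called *views*, and a function class $\mathcal F$.

**Case (a): finite groups.** After identifying transformations that act identically on $\mathbb H_l$, the group has $k$ elements $\tau_1,\dots,\tau_k$. We take $\mathcal F=\mathbb H_l$.

**Case (b): label permutations.** Here $Y=\{1,\dots,k\}$, and $\Pi$ consists of the maps $(x,y)\mapsto(x,\sigma(y))$ with $\sigma\in S_k$. We take $\tau_i(x,y)=(x,\mathbf 1[y=i])$. The class $\mathcal F$ consists of the functions $f_{h,i}(x,b)=b\,h_l(x,i)$.

Case (b) could be treated as Case (a) with $k!$ elements, but using $k$ views gives better exponents. In both cases let $\mu_i=P\circ\tau_i^{-1}$.

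**Lemma 1** *Apply the $k$ views to the examples of a task. After a reordering that depends only on the task, the $i$-th resulting list gives the functions of $\mathcal F$ the same joint law as $m$ independent draws from $\mu_i$. Moreover, $\mathcal C(\epsilon,\mathcal F)\le\mathcal C(\epsilon,\mathbb H_l)$, and*
$$er_Q(\mathcal H)=\begin{cases}\inf_{h\in\mathcal H}\min_i\mu_ih_l&\text{in Case (a)},\\[2pt] \inf_{h\in\mathcal H}\min_{\sigma\in S_k}\sum_i\mu_if_{h,\sigma(i)}&\text{in Case (b)}.\end{cases}\tag{2}$$

**Definition 3** *The separation $\gamma$ of the environment is the smallest nonzero value of $\|\mu_i-\mu_j\|_{\mathcal F}$. If all these values are zero, then $\gamma=\infty$.*

The separation is always positive, so it imposes no assumption.

## 4 THEORETICAL RESULTS

Section 4.1 states the main bound. Section 4.2 treats groups with bounded orbits, Section 4.3 applies both results to neural networks, and Section 4.4 gives the lower bounds. All proofs are in Appendix B.

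### 4.1 A Covering Number Bound without a Per-Task Floor

Fix $\delta\in(0,1)$ and $\epsilon\ge0$ with $\mathcal C(\epsilon,\mathbb H_l)<\infty$. Put
$$C=\ln\frac{4\,\mathcal C(\epsilon,\mathbb H_l)}{\delta},\qquad s=\frac1{\sqrt m},\qquad\eta=\sqrt{\frac Cn},\qquad\eta_0=\sqrt{\frac{\ln(4/\delta)}n},\qquad\lambda=\min\{1,\gamma\sqrt m\},$$
and define
$$\psi_j(t)=\min\{t\lambda^{1-k},\,t^{1/j}\},\qquad R=s\big(\eta+\psi_2(\eta)+\psi_k(\eta_0)\big).$$

We first recover the views, up to their order.

**Theorem 1** *In Case (a) or (b), let $m\ge k$. There are estimates $\hat\mu_1,\dots,\hat\mu_k:\mathcal F\to[0,1]$, computed from $\mathbf z$ without knowledge of $Q$ or $\gamma$, such that with probability at least $1-\delta$,*
$$\min_{\sigma\in S_k}\max_i\|\hat\mu_i-\mu_{\sigma(i)}\|_{\mathcal F}\le A(\epsilon+R).$$

Let $\widetilde{er}_{\mathbf z}(\mathcal H)$ be the result of substituting $\hat\mu_i$ for $\mu_i$ in (2).

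**Theorem 2 (Main result)** *In Case (a) or (b), let $m\ge k$. In every $\Pi$-related environment, with probability at least $1-\delta$,*
$$\sup_{\mathcal H\in\mathbb H}|\widetilde{er}_{\mathbf z}(\mathcal H)-er_Q(\mathcal H)|\le A(\epsilon+R).$$
*In particular, the error is bounded by both of the quantities*
$$A\Big(\epsilon+\lambda^{1-k}\sqrt{\frac C{mn}}\Big),\tag{3}$$
$$A\Big(\epsilon+\sqrt{\frac C{mn}}+\frac1{\sqrt m}\Big(\frac Cn\Big)^{1/4}+\frac1{\sqrt m}\Big(\frac{\ln(4/\delta)}n\Big)^{1/(2k)}\Big).\tag{4}$$

The orbits $\{h_l\circ\pi:\pi\in\Pi\}$ themselves form a closed family with the same class $\mathbb H_l$. This gives a guarantee for new tasks.

**Corollary 1** *With probability at least $1-\delta$, any orbit that minimizes $\widetilde{er}_{\mathbf z}$ to within $R$ contains, for every task of the environment, a loss function whose risk is within $A(\epsilon+R)$ of the best in all of $\mathbb H_l$.*

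We make two observations.

**(1)** Bound (3) is the rate of single-task learning from $mn$ examples. For pseudo-dimension $v$ and $m\ge\max\{k,\gamma^{-2}\}$, it is $\mathcal O\big(\sqrt{(v\ln(mn)+\ln(1/\delta))/(mn)}\big)$.

**(2)** Bound (4) is at most $A(\epsilon+\sqrt{C/(mn)}+1/\sqrt m)$, which has the form of (1). Unlike (1), it gives arbitrarily high accuracy at fixed $m$. For a finite class, constant confidence and only $m=k$ examples per task, error $\alpha$ is reached with $\mathcal O(C\alpha^{-4}+\alpha^{-2k})$ tasks.

### 4.2 A Bound for Groups with Bounded Orbits

The floor can be removed even for infinite groups, provided each loss function has few images.

**Theorem 3** *Let $\Pi$ be any group such that every orbit $\{h_l\circ\pi:\pi\in\Pi\}$ has at most $k$ elements, and let $m\ge k$. There is an estimate $\widetilde{er}_{\mathbf z}$ such that, in every $\Pi$-related environment, with probability at least $1-\delta$,*
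$$\sup_{\mathcal H\in\mathbb H}|\widetilde{er}_{\mathbf z}(\mathcal H)-er_Q(\mathcal H)|\le A\Big(\epsilon+\sqrt{\frac C{mn}}+\frac1{\sqrt m}\Big(\frac Cn\Big)^{1/(2k)}\Big).$$

### 4.3 Binary Classification with Neural Networks

In Section 4.3.1 of Guan & Lu, a network $f_{\mathcal A}:X\to\mathbb R^d$ is followed by logistic regression with weights in an $\ell_1$ ball. We rescale this loss to $[0,1]$. For this family, our finiteness conditions follow from closure.

**Claim 1** *If the family is closed under a group $\Pi$, then Theorem 3 applies with $k=2^dd!$. Suppose also that the activations are real analytic, and that the $d$ features are linearly independent at some interior point of the parameter set. Then $\Pi$ acts on $\mathbb H_l$ through a group of order at most $2^dd!$, so Theorem 2 applies whenever this action is nontrivial.*

If the action is trivial, all examples can simply be pooled. The spectrally-normalized covering bounds used by Guan & Lu make the capacity finite for every $\epsilon>0$. Hence the error tends to zero as $n\to\infty$ for any fixed $m\ge2^dd!$.

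### 4.4 Can the Bounds Be Improved?

First, the empirical loss cannot satisfy Theorem 2.

**Proposition 1** *In Case (b) with $k=2$, there are a space $\mathcal H$ of two hypotheses and an environment consisting of one task such that, almost surely,*
$$\lim_{n\to\infty}\big(er_Q(\mathcal H)-\hat{er}_{\mathbf z}(\mathcal H)\big)\ge\frac1{4\sqrt{2m}}.$$

Call an error $\Delta$ *unavoidable* over a set of environments if, for every estimate, one of these environments makes the largest error over $\mathbb H$ at least $\Delta$ with probability at least $1/4$.

**Theorem 4** *Let $k\ge2$ and $M,m,n\ge1$. In the notation of Section 4.1, take $\eta=\sqrt{\ln(3M)/n}$ and $\eta_0=1/\sqrt n$. In each item below there is a closed family with $|\mathbb H_l|\le k(M+1)$ for which the stated error is unavoidable.*

1. *In Case (b), over environments with separation at least $\gamma$, for any $0<\gamma\le c$: the error $c\min\{1,R\}$.*
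2. *In Case (a), for every abstract group of order $k$: the error $c\min\{1,s(\eta+\eta^{1/2})\}$. For the cyclic group: the error $c\min\{1,s(\eta+\eta^{1/2}+\eta_0^{1/k})\}$.*
3. *For some group whose orbits have size $k$: the error $c\min\{1,s(\eta+\eta^{1/k})\}$.*
4. *If $m<k$, in Case (b) and for the cyclic group of order $k$: the error $c$, whatever $n$ is.*

For these families, $\epsilon=0$ and $\delta=1/5$ give $C\le A\ln(3M)$. Thus Theorem 2 is sharp in all four parameters in Case (b), bound (4) is sharp over groups of order $k$, and Theorem 3 is sharp. Item 3 also shows that bounded orbits alone do not give the exponent $1/4$. Item 4, with $k=m+1$, shows that no bound can vanish at fixed $m$ for all groups.

## 5 CONCLUSIONS

When tasks are related by a finite group, all $mn$ examples can be fully used in every environment. A uniform guarantee costs two further terms, and both are necessary in the worst case. Our constants grow quickly with $k$, and our estimate is not computationally efficient. We do not improve (1) for groups with unbounded orbits. Efficient estimates and the best dependence on $k$ remain open.

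# APPENDIX

## A MOTIVATION OF THE ESTIMATE

This section is informal and is not used in the proofs.

The empirical loss minimizes within each task and then averages, so its bias survives the averaging. In contrast, a symmetric polynomial in the means of the $k$ views has the same value on every task and has an unbiased estimate. Averaging over tasks therefore drives its error to zero.

Recovering $k$ numbers from their power sums costs a $k$-th root. Doing this separately for every hypothesis gives the term $(C/n)^{1/(2k)}$ of Theorem 3. For a finite group, however, the vectors $(\mu_if)_{i\le k}$ all lie in one copy of $\mathbb R^k$, so $k$ functions span them. Checking the linear relations requires only squares, which costs $(C/n)^{1/4}$. The $k$-th root is then taken for just these $k$ functions, on fresh tasks and with no union bound.

## B DETAILED PROOFS OF THE THEORETICAL RESULTS

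In the upper bounds we condition on $P_1,\dots,P_n$, so all examples are independent.

### B.1 Proof of the Properties of Views

***Proof of Lemma 1.*** An example of the task $P\circ\pi^{-1}$ can be written as $\pi(z)$ with $z\sim P$. In both cases there is a permutation $i\mapsto i'$, depending on $\pi$, with $f\circ\tau_i\circ\pi=f\circ\tau_{i'}$ for all $f\in\mathcal F$. This proves the first assertion.

The inner minimum in (2) equals $\min_\pi P(h_l\circ\pi)$, so (2) follows from closure. The capacity bound is immediate in Case (a). In Case (b), closure shows that every member of $\mathcal F$ has the form $f_{h,1}$, and $|f_{h,1}-f_{h',1}|(x,b)\le|h_l-h'_l|(x,1)$. ∎

### B.2 Polynomial Tools

We use two standard facts.

**Uniform convergence.** Let $N$ independent points have empirical measure $\hat P$ and average law $\bar P$. For a class $\mathcal G$ of $[0,1]$-valued functions, symmetrization, Massart's lemma and McDiarmid's inequality give, with probability at least $1-\delta$,
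$$\|\hat P-\bar P\|_{\mathcal G}\le2\epsilon+2\sqrt{\frac{2\ln(2\mathcal C(\epsilon,\mathcal G))}N}+\sqrt{\frac{\ln(1/\delta)}{2N}}.\tag{5}$$
We will apply this to $\mathcal G=\{|f-f'|:f,f'\in\mathcal F\}$, for which $\mathcal C(2\epsilon,\mathcal G)\le\mathcal C(\epsilon,\mathcal F)^2$.

**Ostrowski's theorem** (Ostrowski, 1960). If two monic polynomials of degree $k$ have their roots in the unit disc and their coefficients differ by at most $t$, then their roots can be matched within distance $At^{1/k}$.

In this subsection $m\ge k\ge1$, $D=\min\{m,k4^k\}$, and constants may also depend on the dimension $p$. For multisets $\mathbf u,\mathbf v$ of $k$ points in $[0,1]^p$, let
$$d(\mathbf u,\mathbf v)=\min_{\sigma\in S_k}\max_i|u_i-v_{\sigma(i)}|.$$
For a polynomial $q$ and a point $w$, let $\|q\|_w$ be the sum of the absolute values of the coefficients of $\xi\mapsto q(w+s\xi)$. Put $\|q\|_W=\max_{w\in W}\|q\|_w$. These norms are submultiplicative.

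The first lemma compresses distances larger than the noise level $s$. It is what makes our constants independent of $m$.

**Lemma 2** *For every set $W\subset[0,1]^p$ of at most $2k$ points, there is a polynomial $\varphi$ with $k\deg\varphi\le D$, $\|\varphi\|_W\le1$ and*
$$|\varphi(w)-\varphi(w')|\ge c\min\{1,|w-w'|/s\}\qquad(w,w'\in W).\tag{6}$$

*Proof.* We first find, for one pair $w\ne w'$, a polynomial of the required degree that has norm at most $A$ and satisfies (6) for this pair. Let $e=(w-w')/|w-w'|$. If $m<k4^k$, then $s\ge c$, and $\langle e,x-w'\rangle$ works.

Suppose $m\ge k4^k$. List the points of $W$ at distance greater than $s$ from $w$ as $w_1,\dots,w_L$, with $r_l=|w_l-w|$ nondecreasing. Define
$$\ell_l(x)=\frac{\langle x-w_l,w-w_l\rangle}{r_l^2},\qquad\chi=\prod_{l=1}^L\ell_l^{\,2^{l-1}}.$$
Then $\chi(w)=1$, $\chi(w_l)=0$ and $\deg\chi<4^k$. Also
$$\|\ell_l\|_x\le1+\frac{|x-w|+s\sqrt p}{r_l},\qquad\|\ell_l\|_{w_l}\le\frac{s\sqrt p}{r_l}.$$
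Hence $\|\chi\|_x\le A$ whenever $|x-w|\le s$.

At $w_j$, each factor with $l>j$ has norm at most $A$. Each factor with $l<j$ has norm at most $Ar_j/s$, and their exponents sum to $2^{j-1}-1$. The factor with $l=j$ has exponent $2^{j-1}$. Therefore $\|\chi\|_{w_j}\le As/r_j$.

If $|w-w'|>s$, use $\chi$. Otherwise use $\chi(x)\langle e,x-w'\rangle/s$. Its second factor has norm at most $A$ within distance $s$ of $w$, and at most $Ar_j/s$ at $w_j$. So the product has norm at most $A$. Its values at $w$ and $w'$ are $|w-w'|/s$ and $0$.

Now add the polynomials of the at most $2k^2$ pairs, with independent coefficients uniform on $[-1,1]$. Fix a pair and condition on the other coefficients. The sum separates this pair by less than $1/(4k^2)$ times the separation given by its own polynomial with probability at most $1/(4k^2)$. So some choice of coefficients works for all pairs. Dividing by a constant finishes the proof. ∎

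**Lemma 3** *There is $t_*>0$, depending only on $k$ and $p$, with the following property. Suppose that $t\le t_*$ and*
$$\Big|\sum_iq(u_i)-\sum_iq(v_i)\Big|\le t\,\|q\|_{\mathbf u\cup\mathbf v}\quad\text{whenever }\deg q\le D.\tag{7}$$
*(i) Then $d(\mathbf u,\mathbf v)\le As\,t^{1/k}$.*

*(ii) Suppose also that distinct points of $\mathbf u$ are at least $\beta s$ apart, where $0<\beta\le1$, and that $\mathbf v$ has no more distinct points than $\mathbf u$. Then $d(\mathbf u,\mathbf v)\le As\,t\beta^{1-k}$.*

*Proof.* Take $\varphi$ from Lemma 2 for $W=\mathbf u\cup\mathbf v$, and put $a_i=\varphi(u_i)$ and $b_i=\varphi(v_i)$. These numbers lie in $[-1,1]$. Applying (7) to $\varphi,\dots,\varphi^k$ shows that their first $k$ power sums differ by at most $t$. By Newton's identities and Ostrowski's theorem, we can reorder so that $|a_i-b_i|\le At^{1/k}$. For small $t_*$, inequality (6) now forces $|u_i-v_i|<s$ and gives (i).

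For (ii), we may assume that $t^{1/k}/\beta$ is below a small constant, since otherwise (i) implies (ii). By (6), distinct values among the $a_i$ are at least $4g$ apart, where $g=c\beta\le1$. By our assumption, $|a_i-b_i|\le g$.

The map $\varphi$ is injective on $W$, so the $b_i$ take no more distinct values than the $a_i$. Each of the disjoint intervals $[a_i-g,a_i+g]$ contains one of these values, and therefore exactly one. Thus the sign of $b_i-a_i$ depends only on the value $a_i$.

Choose a polynomial $r$ of degree at most $k-1$, with leading coefficient $\pm1$, that has the sign of $b_i-a_i$ near $a_i$ whenever $b_i\ne a_i$. Its roots can be taken among the midpoints of consecutive distinct values of the $a_i$. Then $|r|\ge g^{k-1}$ between $a_i$ and $b_i$, and
$$g^{k-1}\sum_i|a_i-b_i|\le\sum_i\int_{a_i}^{b_i}r(x)\,\mathrm dx\le At.$$
The last step holds because an antiderivative of $r$ has degree at most $k$ and bounded coefficients. Applying (6) gives (ii). ∎

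Now suppose that each task supplies $k$ lists, each of $m$ i.i.d. points of $[0,1]^p$, and that the means of the lists form the same multiset $\mathbf u$ on every task. Lists from one task may be dependent.

A polynomial $q$ of degree at most $m$ has a unique *polar form*: the symmetric function of $m$ points that is affine in each point and equals $q$ on the diagonal. For a block $B$ of tasks, evaluate this form on each list, sum over the $k$ lists, and average over $B$. Call the result $\Lambda_B(q)$. It is linear in $q$ and does not depend on the order of the lists.

**Lemma 4** *There is a constant $A_0$ such that, with probability at least $3/4$,*
$$\Big|\Lambda_B(q)-\sum_iq(u_i)\Big|\le A_0|B|^{-1/2}\|q\|_{\mathbf u}\quad\text{for all }q\text{ with }\deg q\le D.\tag{8}$$

*Proof.* For the lists with mean $u_i$, expand $q$ in monomials of $(x-u_i)/s$. The coefficients have absolute sum at most $\|q\|_{\mathbf u}$, and the constant term is $q(u_i)$.

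The polar form of a monomial of degree $r\ge1$ is an average of $\binom mr$ terms, one for each $r$-subset of the list. Each term is a symmetrized product of independent centered factors and is bounded by $s^{-r}$. Terms of different subsets are orthogonal. So the polar form has mean zero and variance at most $m^r/\binom mr\le r^r$.

Its average over $B$ therefore has expected absolute value at most $A|B|^{-1/2}$. Sum these absolute values over $i$ and over the finitely many monomials, and apply Markov's inequality. ∎

We raise the confidence by the median-of-means principle (see Lugosi & Mendelson, 2019). Given $N$ disjoint blocks of equal size, say that a multiset *fits* if it satisfies (8), in place of $\mathbf u$, on more than half of the blocks. Then:

**(F1)** The true multiset fits with probability at least $1-e^{-N/8}$, by Hoeffding's inequality.

**(F2)** Any two multisets that fit satisfy (8) on a common block, and hence satisfy (7) with $t=2A_0|B|^{-1/2}$.

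### B.3 Proof of the Main Bound

***Proof of Theorem 1.*** If $n<3$, use the empirical measures of the views of one task and apply (5). Otherwise split off three parts of $\lfloor n/3\rfloor$ tasks each. Put $p=2k^2$.

*Step 1: a finite cover.* Let $\nu$ be the empirical measure of all views of all examples in the first part. Choose an $\epsilon$-cover $\mathcal F_0\subseteq\mathcal F$ in $L_1(\nu)$ with $|\mathcal F_0|\le\mathcal C(\epsilon,\mathbb H_l)$. Assign to each $f$ a function $f'\in\mathcal F_0$ with $\nu|f-f'|\le\epsilon$.

By Lemma 1, $\nu$ acts on these functions as an average of $k$ empirical measures, the $i$-th drawn from $\mu_i$. Each gives $|f-f'|$ a mean of at most $k\epsilon$. By (5), with probability at least $1-\delta/4$,
$$\max_i|\mu_if-\mu_if'|\le\rho:=A(\epsilon+s\eta)\qquad\text{for all }f\in\mathcal F.\tag{9}$$

A *candidate* is a $k$-tuple $\vartheta$ of functions $\vartheta_i:\mathcal F_0\to[0,1]$. The restrictions of the $\mu_i$ form the true candidate $\mu$. We will select a candidate $\hat\vartheta$ and output $\hat\mu_i(f)=\hat\vartheta_i(f')$. By (9), it suffices to prove
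$$E:=\min_\sigma\max_i\|\hat\vartheta_i-\mu_{\sigma(i)}\|_{\mathcal F_0}\le A(\epsilon+R).$$

For $F\in\mathcal F_0^p$, let $\vartheta_F$ be the multiset of the $k$ points $\vartheta_i(F)\in[0,1]^p$. Shorter tuples are padded by repetition. By Lemma 1, evaluating $F$ on the views of a task gives $k$ lists whose means form $\mu_F$.

For each pair among the $2k$ functions $\mu_i,\hat\vartheta_i$, pick an element of $\mathcal F_0$ that attains their distance. These elements form a tuple $F^*\in\mathcal F_0^p$, used only in the analysis, and
$$E\le d(\mu_{F^*},\hat\vartheta_{F^*}).\tag{10}$$

*Step 2: few tasks.* Let $\eta_*$ be a small constant, fixed in Step 3, and suppose $\eta>\eta_*$. Let $\hat{\mathbf u}_{j,F}$ be the multiset of list averages on task $j$. Choose $\hat\vartheta$ to minimize the maximum over $F$ of the average of $d(\hat{\mathbf u}_{j,F},\vartheta_F)$ over the second part.

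For $\vartheta=\mu$, each distance has mean at most $As$, and changes by at most $\sqrt p/m$ when one example changes. By McDiarmid's inequality and a union bound over $F$, the criterion at $\mu$ is at most $As(1+\eta)$ with probability at least $1-\delta/4$. The triangle inequality and (10) then give $E\le As\eta$, as required.

From now on, $\eta\le\eta_*$.

*Step 3: the estimate.* Form $\lceil8pC\rceil$ equal blocks, as large as possible, from the second part. Let $\Theta_1$ be the set of candidates such that $\vartheta_F$ fits for every $F\in\mathcal F_0^p$. By (F1), $\mu\in\Theta_1$ except with probability $|\mathcal F_0|^pe^{-pC}\le\delta/4$.

Pick any $\vartheta^\circ\in\Theta_1$. Among the vectors $(\vartheta^\circ_i(f))_{i\le k}$ with $f\in\mathcal F_0$, choose a basis of their span that has maximal volume. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, it gives a tuple $F^\circ=(f_1,\dots,f_k)$, padded if necessary, and coefficients $|\alpha_l(f)|\le1$ such that
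$$\vartheta^\circ_i(f)=\sum_{l=1}^k\alpha_l(f)\,\vartheta^\circ_i(f_l)\qquad\text{for all }i\text{ and all }f\in\mathcal F_0.$$

Form $\lceil8\ln(4/\delta)\rceil$ equal blocks, as large as possible, from the third part. Let $\Theta_2$ consist of those $\vartheta\in\Theta_1$ for which $\vartheta_{F^\circ}$ also fits on these blocks. The tuple $F^\circ$ is independent of the third part. So $\mu\in\Theta_2$, except with a further probability $\delta/4$.

**Select $\hat\vartheta\in\Theta_2$ with the fewest distinct components.** If either set is empty, select any candidate.

We work on the event that (9) holds and $\mu\in\Theta_2$. In (F2) we have $t\le A\eta$ for the second part and $t\le A\eta_0$ for the third. Fix $\eta_*$ so that the blocks are nonempty and both values of $t$ are at most $\min\{t_*,1/4\}$.

*Step 4: the linear relations nearly hold on all of $\Theta_1$.* Fix $\vartheta\in\Theta_1$ and $f\in\mathcal F_0$. For the tuple $F=(f,f_1,\dots,f_k)$, let
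$$L(x)=x_1-\sum_l\alpha_l(f)x_{l+1},\qquad e=\max_i|L(\vartheta_i(F))|.$$
The form $L$ vanishes on $\vartheta^\circ_F$. So (F2), applied to $q=L^2$, gives $e^2\le t\,(e+(k+1)s)^2$. Since $t\le1/4$, this yields $e\le2(k+1)s\sqrt t$. Hence
$$\Big|\vartheta_i(f)-\sum_l\alpha_l(f)\vartheta_i(f_l)\Big|\le As\sqrt\eta\qquad(\vartheta\in\Theta_1,\ f\in\mathcal F_0,\ i\le k).\tag{11}$$
Applying (11) to both $\mu$ and $\hat\vartheta$ gives
$$E\le k\,d(\mu_{F^\circ},\hat\vartheta_{F^\circ})+As\sqrt\eta.\tag{12}$$
By Lemma 3(i) for the third part, $E\le As(\sqrt\eta+\eta_0^{1/k})$.

*Step 5: using the separation.* For $2\le j\le k$ we have $t^{1/j}\le\lambda+\psi_j(t)$. Indeed, $t^{1/j}>\lambda$ implies $t\lambda^{1-k}\ge t\lambda^{1-j}\ge t^{1/j}$. So Step 4 gives
$$E\le A(s\lambda+R).\tag{13}$$
This suffices if $s\lambda\le4\rho$.

Otherwise, by (9), distinct components of $\mu$ are at least $s\lambda/2$ apart on $\mathcal F_0$, and hence on $F^*$. The candidate $\hat\vartheta$ has no more distinct components than $\mu$, because $\mu\in\Theta_2$. Lemma 3(ii) for the second part, together with (10), gives
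$$E\le As\,\eta\lambda^{1-k}.\tag{14}$$

Let $c_0\le1$ be a small constant. If $\sqrt\eta\ge c_0\lambda$, then $\psi_2(\eta)\ge\min\{\eta/\lambda,\sqrt\eta\}\ge c_0^2\lambda$, and (13) suffices.

If $\sqrt\eta<c_0\lambda$, then (11) for $\mu$ shows that its distinct components are at least $s\lambda/(4k)$ apart on $F^\circ$. Both parts of Lemma 3 now apply to the third part, so $d(\mu_{F^\circ},\hat\vartheta_{F^\circ})\le As\,\psi_k(\eta_0)$. By (12) and (14),
$$E\le As\min\{\eta\lambda^{1-k},\ \sqrt\eta+\psi_k(\eta_0)\}\le As\big(\psi_2(\eta)+\psi_k(\eta_0)\big).\qquad∎$$

***Proof of Theorem 2 and Corollary 1.*** Both expressions in (2) are symmetric in $\mu_1,\dots,\mu_k$. They change by at most $k\Delta$ when each $\mu_i$ changes by at most $\Delta$ on $\mathcal F$. So Theorem 1 gives the main inequality. Bounds (3) and (4) follow by taking one entry of each minimum and using $\eta_0\le\eta$.

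Corollary 1 follows by applying Theorem 2 to the family of orbits, since the best risk in an orbit is the same on every task. ∎

### B.4 Proofs for Bounded Orbits and Neural Networks

***Proof of Theorem 3.*** Every $\mathcal H_l$ is a union of orbits. It therefore suffices to estimate the smallest risk in each orbit, uniformly, and then take infima. If $n=1$, use (5). Otherwise split off two parts of $\lfloor n/2\rfloor$ tasks.

List each orbit as a tuple $(h^1,\dots,h^{k'})$ of loss functions, where $k'\le k$. The multiset of their risks is the same on every task.

Cover $\mathbb H_l$ at scale $\epsilon$ in the pooled empirical $L_1$ distance of the first part. Group the tuples by their length and by the cover elements assigned to their coordinates. There are at most $k\,\mathcal C(\epsilon,\mathbb H_l)^k$ groups. Choose a representative $(\bar h^i)$ from each.

The smallest risks of a tuple and of its representative differ by at most $\sum_iP_j|h^i-\bar h^i|$, for every $j$. Average over the first part and apply (5). With probability at least $1-\delta/2$, all these differences are at most $A(\epsilon+s\eta)$.

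It remains to treat the representatives, using the second part. If $\eta$ exceeds a small constant, use their empirical losses. The bias is at most $ks$, so McDiarmid's inequality and a union bound give error at most $As\eta$.

Otherwise, form $\lceil16kC\rceil$ blocks. For each representative, output the minimum of any multiset that fits, with $p=1$ and $k'$ lists. By (F1), all true multisets fit with probability at least $1-\delta/2$. By (F2) and Lemma 3(i), the error is at most $As\,\eta^{1/k'}\le As\,\eta^{1/k}$. ∎

***Proof of Claim 1.*** Put $\phi_{\mathcal A}(x,y)=(2y-1)f_{\mathcal A}(x)$. The logistic loss is a strictly monotone function of $\langle w,\phi_{\mathcal A}\rangle$. As $w$ ranges over the $\ell_1$ ball, the functions $\langle w,\phi_{\mathcal A}\rangle$ form a centrally symmetric polytope with at most $2d$ vertices.

By closure under $\pi$ and $\pi^{-1}$, composition with $\pi$ is a linear bijection of this polytope. It is determined by a signed permutation of at most $d$ pairs of vertices. So orbits have at most $2^dd!$ elements.

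Under the additional assumptions, the features remain linearly independent on a ball of parameters. Fix $\pi$. That ball is covered by the finitely many closed sets $\{\mathcal A:\phi_{\mathcal A}\circ\pi=S\phi_{\mathcal A}\}$, where $S$ is a signed permutation matrix. One of these sets has an interior point, so by analyticity it contains every $\mathcal A$. Thus a single $S$ determines the action of $\pi$ on all of $\mathbb H_l$. ∎

### B.5 Proofs of the Lower Bounds

**The family.** Let $X=\{-1,1\}^{\{0,\dots,M\}}$ and $Y=\{1,\dots,k\}$. A hypothesis outputs a probability vector and has loss $1-h(x)_y$. For $0\le j\le M$, let $\mathcal H_j=\{h_{j,1},\dots,h_{j,k}\}$, where
$$h_{j,i}(x)_y=\frac{1+(\mathbf 1[y=i]-1/k)\,x_j}{k}.$$
Each $\mathcal H_j$ is closed under label permutations.

Consider $k\times(M+1)$ matrices $\theta$ with zero column sums, entries in $[-1/4,1/4]$ and at most two nonzero columns. Let $P_\theta$ have density $1+\sum_j\theta_{yj}x_j$ with respect to the uniform measure on $Z$. For a transitive group $G\le S_k$, let the environment $Q_\theta$ permute the rows of $\theta$ by a uniform $g\in G$. Direct calculation gives
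$$er_{Q_\theta}(\mathcal H_j)=1-\frac1k-\frac1{k^2}\max_y\theta_{yj}.\tag{15}$$
In Case (b) it also gives
$$\|\mu_y-\mu_{y'}\|_{\mathcal F}\ge\frac{|\theta_{y0}-\theta_{y'0}|}{2k^2}.\tag{16}$$

***Proof of Proposition 1.*** Take $k=2$ and $\theta=0$. The two losses in $\mathcal H_0$ are $1/2\pm\xi/4$, where $\xi$ is a uniform sign. The gap therefore converges almost surely to $\frac14\mathbb E|m^{-1}\sum_{i\le m}\xi_i|$. Khintchine's inequality bounds this below by $1/(4\sqrt{2m})$. ∎

Let $\mathbb P_\theta$ be the law of $\mathbf z$ under $Q_\theta$, and put $T_r(\theta)=\mathbb E_g(g\theta)^{\otimes r}$.

**Lemma 5** *Suppose that $\theta$ and $\theta'$ vanish outside the same two columns and have entries bounded by $A_1s$. Suppose also that every entry of $T_r(\theta)-T_r(\theta')$ is bounded by $(A_1s)^r\Delta$ for $1\le r\le m$. Then $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le e^{6A_1^2}n\Delta^2$.*

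*Proof.* Under the uniform measure, the functions $\zeta_{ij}(x,y)=\mathbf 1[y=i]x_j$ are centered and orthogonal, with second moment $1/k$. The sample of one task has density
$$L_\theta=\mathbb E_g\prod_{a=1}^m\big(1+\langle g\theta,\zeta(z_a)\rangle\big).$$
Transitivity and the zero column sums give $\mathbb E_g\,g\theta'=0$. Jensen's inequality and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ then give $L_{\theta'}\ge e^{-4A_1^2}$.

The tensor $T_r(\theta)-T_r(\theta')$ has at most $(2k)^r$ nonzero entries. Expanding the product and using orthogonality,
$$\|L_\theta-L_{\theta'}\|_2^2=\sum_{r=1}^m\binom mrk^{-r}\|T_r(\theta)-T_r(\theta')\|_2^2\le e^{2A_1^2}\Delta^2.$$
Bound the divergence for one task by the $\chi^2$ divergence, and add over the $n$ tasks. ∎

**Lemma 6 (a form of Fano's inequality)** *Suppose that $J+1\ge2$ environments have vectors $(er_Q(\mathcal H))_{\mathcal H}$ that are pairwise at least $2\Delta$ apart in the maximum norm. If their sample laws satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac13\ln(3J)$ for $1\le j\le J$, then the error $\Delta$ is unavoidable.*

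*Proof.* Otherwise there are disjoint events $E_j$ with $\mathbb P_j(E_j)\ge3/4$. Some $j\ge1$ has $\mathbb P_0(E_j)\le1/(4J)$. The data processing inequality gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\tfrac34\ln(3J)-\tfrac14\ln4>\tfrac13\ln(3J),$$
a contradiction. ∎

***Proof of Theorem 4.*** It suffices to prove each term separately. Define
$$a_y=y-\frac{k+1}2,\qquad b_y=(-1)^y\binom{k-1}{y-1}.$$
Then $\max_yb_y\ge1$, and $\sum_yb_yq(y)=0$ for every polynomial $q$ of degree at most $k-2$. We take $\gamma$ and the small constants below so that all matrix entries lie in $[-1/4,1/4]$.

*Item 1, the term $s\eta$.* Let $G=S_k$. Let $\theta^0$ have column $0$ equal to $2k^2\gamma a$ and all other columns zero. For $1\le j\le M$, obtain $\theta^j$ from $\theta^0$ by setting column $j$ to $\omega b$.

By (16), all these environments have separation at least $\gamma$. By (15), their vectors of expected losses are at least $\omega/k^2$ apart. Convexity of the divergence gives
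$$\mathrm{KL}(\mathbb P_{\theta^j}\|\mathbb P_{\theta^0})\le mn\,\mathrm{KL}(P_{\theta^j}\|P_{\theta^0})\le Amn\omega^2.$$
So Lemma 6 applies with $\omega=c\min\{1,s\eta\}$.

This proves Item 1 if $\eta\ge1$ or $\lambda=1$, since then $R\le3s\eta$. For the rest of Item 1, assume $\eta<1$ and $\gamma=\lambda s$.

*Item 1, the term $s\psi_2(\eta)$.* Use the same matrices with $\omega=s\kappa$, where $\kappa\le1$. An entry of $T_r(\theta^j)$ is the expectation of a product of $r$ entries of $g\theta^j$. If no factor comes from column $j$, it agrees with the corresponding entry of $T_r(\theta^0)$. Otherwise the entry of $T_r(\theta^0)$ is zero. If at least two factors come from column $j$, the entry of $T_r(\theta^j)$ is bounded by $(As)^r\kappa^2$.

Suppose that exactly one factor comes from column $j$, and the others from column $0$. Condition on the row $y$ of $\theta^j$ from which that factor is taken. The expected product of the other factors is a polynomial of degree $r-1$ in column $0$, symmetric in the entries other than $\theta_{y0}$.

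Express this polynomial through $\theta_{y0}$ and the power sums of the other entries, which equal $\sum_i\theta_{i0}^l-\theta_{y0}^l$. It becomes a polynomial of degree at most $r-1$ in $\theta_{y0}$, with coefficients independent of $y$. Since $\theta_{y0}$ is affine in $y$, its sum against $b_y$ vanishes for $r<k$. For $r\ge k$, the entry is bounded by $(As)^r\kappa\lambda^{k-1}$.

Thus Lemma 5 holds with $\Delta=\kappa^2+\kappa\lambda^{k-1}$. The choice $\kappa=c\,\psi_2(\eta)$ gives $\Delta\le2c\eta$. For small $c$, Lemma 6 applies.

*Item 1, the term $s\psi_k(\eta_0)$.* Let $a^t$ list the roots of $\prod_y(\xi-a_y)=t$ in increasing order. The roots at $t=0$ are simple. So there is $t_1>0$ such that, for $0\le t\le t_1$, the roots are real, are at least $1/2$ apart, and satisfy
$$|a^t-a|\le At,\qquad a^t_k-a_k\ge ct.$$
Only the constant coefficient of the equation changes with $t$. Hence all symmetric polynomials of degree less than $k$ agree on $a^t$ and $a$. In particular, $a^t$ has sum zero.

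Put $\kappa=\max\{4k^2\lambda,\,c_1\eta_0^{1/k}\}$ for a small constant $c_1$. Compare the two matrices whose only nonzero column is column $0$, equal to $s\kappa a$ and to $s\kappa a^t$. By (16), both have separation at least $\gamma$.

Their tensors $T_r$ agree for $r<k$. For $r\ge k$, the entries differ by at most $(As)^r\kappa^kt$. Take $t=c_2\eta_0/\kappa^k$, which is at most $t_1$ if $c_2\le t_1c_1^k$. For small $c_2$, Lemma 5 and Lemma 6 with $J=1$ give the unavoidable error
$$c\,s\kappa t=c\,c_2\,s\eta_0\kappa^{1-k}\ge c's\,\psi_k(\eta_0),$$
where $c'>0$ depends only on $k$.

*Item 2.* Identify $Y$ with the given group, and let $G$ be its action by translation. This action is transitive and is faithful on $\mathbb H_l$.

Repeat the first two constructions with column $0$ set to zero. The first is unchanged, and settles the case $\eta\ge1$. In the second, $T_1=0$, so Lemma 5 holds with $\Delta=\kappa^2$. Taking $\kappa=c\sqrt\eta$ gives the term $s\sqrt\eta$.

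For the cyclic group, use a single nonzero column with entries
$$s\kappa\cos(2\pi y/k+\alpha),\qquad\alpha\in\{0,\pi/k\},\quad\kappa\le1/4,\tag{17}$$
where $\pi$ now denotes the number. An entry of $T_r$ is the average of a trigonometric polynomial of degree at most $r$ over $k$ equally spaced phases. It is therefore independent of $\alpha$ when $r<k$. So Lemma 5 holds with $\Delta=2\kappa^k$.

The two column maxima differ by $s\kappa(1-\cos(\pi/k))$. Taking $\kappa=c\eta_0^{1/k}$ gives the third term.

*Item 3.* Take the product of $M$ copies of the model with a single input coordinate. Each copy has its own label and its own independent cyclic shift, so the group is $\mathbb Z_k^M$. The $j$-th hypothesis space is scored on the $j$-th copy, and all orbits have size $k$.

In environment $0$, every copy uses (17) with $\alpha=\pi/k$. In environment $j$, copy $j$ uses $\alpha=0$ instead. By independence of the copies and Lemma 5, the divergence from environment $0$ is at most $An\kappa^{2k}$. For $\eta\le1$, Lemma 6 applies with $\kappa=c\eta^{1/k}$. For $\eta>1$, use instead the columns $0$ and $\omega b$ with $\omega=c\min\{1,s\eta\}$, as in the first construction.

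*Item 4.* Use the columns $s\kappa a$ and $s\kappa a^{t_1}$ for $S_k$, and the two columns (17) for the cyclic group, with $\kappa$ a small constant. Since $m<k$, Lemma 5 holds with $\Delta=0$, so the two sample laws coincide. Since $s>k^{-1/2}$, the expected losses differ by a constant. ∎

## C DETAILED COMPARISONS WITH RELATED WORK

### C.1 Comparison with Guan & Lu (2022)

The pseudo-metric printed with their Theorem 3 averages over tasks before taking absolute values. Read literally, its covering number is bounded independently of $n$, and the inequality would contradict Proposition 1. We therefore compare with form (1), in which they apply the theorem and distances are taken example by example.

The capacity of $\mathbb H_l$ is at most the product of the capacities of the representations and of the predictors. Hence $C=\mathcal O(C_1+C_2+\ln(4/\delta))$ at comparable scales. Up to constants depending on $k$, and omitting $\epsilon$ and confidence terms, the bounds are as follows.

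| Result | Term added to $\sqrt{C/(mn)}$ |
|---|---|
| Guan & Lu (2022) | $\sqrt{C_2/m}$ |
| Theorem 3, bounded orbits | $m^{-1/2}(C/n)^{1/(2k)}$ |
| Theorem 2, worst environment | $m^{-1/2}\big((C/n)^{1/4}+n^{-1/(2k)}\big)$ |
| Theorem 2, $m\ge\gamma^{-2}$ | none |

### C.2 Comparison with Mixture Estimation

Doss et al. (2023) prove the rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ for mixtures of $k$ Gaussians with bounded means in $\mathbb R^d$, known covariance and unknown weights. Bound (4) has the same additive structure, and the plan of reducing dimension first is theirs and that of Rabani et al. (2014). The exponent $1/(2k)$ for equal weights appears in parametric deconvolution (Hundrieser et al., 2025). Pointwise fast rates obtained by estimating the number of components, and polynomials that follow the sign of a difference of distribution functions, are also known (Heinrich & Kahn, 2018; Wu & Yang, 2020).

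Those results do not give Theorem 1. Here the distributions are arbitrary, the error is a supremum over a general function class, and the means range over about $\sqrt m$ noise units. The spanner argument in Steps 3 and 4 replaces Euclidean projection, and Lemma 2 handles all distance scales with polynomials of bounded degree.
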